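\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Fb}{\overline{F}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\Ip}{\mathbb{I}^+}
\newcommand{\Dp}{\mathbb{D}^+}
\newcommand{\st}{\preceq_{st}}
\newcommand{\tl}{\trianglelefteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{\textbf{Weighted majorization and sharp comparisons of series and parallel systems under Archimedean copulas and random shocks}}
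\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We compare the lifetimes of two parallel, or two series, systems whose components are exposed to random shocks and coupled by Archimedean copulas. Islam and Gupta (2024) obtained the usual stochastic order from majorization of the parameters. We replace majorization by weaker inequalities, weighted by powers of the probabilities $p_i$ of surviving the shock, and we prove converses. Take parallel systems arranged as in their theorem, and any fixed pair of ordered copulas whose generators have finite slope at zero. Then the order holds for every family of survival functions that is decreasing and log-convex in the parameter if and only if $\sum_{i\le k}p_i\alpha_i\le\sum_{i\le k}p_i\beta_i$ for all $k$. Under convexity and ordering conditions on the generators, we also give criteria for tail dependent copulas, for both types of system, which are exact over explicit classes of marginal families. For parallel systems we further characterize, with no arrangement assumption, when the order holds for all ordered Archimedean pairs and all decreasing convex or log-convex families. We also treat mutually independent shocks under symmetric, componentwise concave copulas.

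\subsection*{Keywords}
Usual stochastic order; weighted majorization; Archimedean copula; tail dependence; random shock.

\medskip\noindent
\textbf{2020 MSC Classification:} 60E15; 90B25; 62G30.

\section{Introduction}
A system whose components have lifetimes $X_1,\ldots,X_n$ fails at the smallest order statistic $X_{1:n}$ if it is built in series, and at the largest one $X_{n:n}$ if it is built in parallel. Since \citet{PP}, the effect of heterogeneity on such lifetimes has usually been described by majorization of the parameter vectors. \citet{LF} developed this approach for Archimedean copulas, and \citet{Tor} and \citet{AHO} treat general marginal families. In these works there are no shocks. If component $i$ survives a shock only with probability $p_i$, its lifetime becomes $X_iI_{p_i}$, where $I_{p_i}$ is a Bernoulli variable. The same product models an insurance claim, and sufficient conditions for ordering extreme claims were given by \citet{BZZ}, \citet{NTD}, \citet{ZCZ}, \citet{TN} and, for a random number of claims, \citet{Das}. \citet{ANB} compared shocked systems that share one Archimedean copula. The work closest to ours is that of \citet{IG}, who allow two copulas, with generators $\phi_1,\phi_2$ and pseudo-inverses $\psi_1,\psi_2$. With the components numbered from the strongest to the weakest, their Theorem 3.2 reads as follows. Let $\psi_2\circ\phi_1$ be super-additive, let the parameter vectors $\ba,\bb$ be increasing and the common vector $\bp$ decreasing, and let the survival function $\Fb(x,\theta)$ be decreasing and log-convex in $\theta$. If $\ba$ majorizes $\bb$, then the parallel system with parameters $\ba$ has the stochastically longer lifetime.

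Majorization gives a component that almost never survives the shock the same weight as one that always does, and it ignores the strength of the dependence. It is therefore natural to ask for the exact set of parameters on which this theorem holds. For every fixed pair of generators as above with finite slope at zero, we show that this set is given by
\begin{equation}\label{eq:intro}
\sum_{i=1}^k p_i^{\rho}\alpha_i\le\sum_{i=1}^k p_i^{\rho}\beta_i,\qquad k=1,\ldots,n,
\end{equation}
with $\rho=1$. If both generators have upper tail index $\rho>1$ and one of them meets a convexity condition, the answer is \eqref{eq:intro} with that $\rho$ (Corollary \ref{cor:exact}). For the same pairs, the marginal families for which the theorem holds are exactly those with $\Fb^{\rho}$ decreasing and convex in $\theta$.

These statements follow from Theorems \ref{thm:par} and \ref{thm:conv}, which also allow two weakly majorized vectors of weights and certain pairs with different tail indices, such as two ordered Gumbel copulas. For such pairs, the gap in dependence enlarges the admissible set of parameters. Theorem \ref{thm:all} drops every arrangement assumption and characterizes the order for all ordered Archimedean pairs at once. Theorem \ref{thm:ind} treats mutually independent shocks, and Section 4 gives the results for series systems. Weighted majorization is itself classical; see \citet{Fuchs} and \citet[Chapter 14]{MOA}. To our knowledge, its role as the exact condition in these comparisons is new.

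Section two contains the notation and the lemmas. Parallel systems are studied in section three and series systems in section four. Section five gives applications, and section six concludes.

\section{Preliminaries}
Throughout, $n\ge2$, and the words increasing and decreasing are meant in the weak sense. We write $\Ip$ and $\Dp$ for the increasing and the decreasing vectors in $(0,\infty)^n$. Products, powers and functions of vectors are taken coordinatewise, $t_+=\max(t,0)$, and $\|\bm z\|_\sigma=(\sum_i|z_i|^\sigma)^{1/\sigma}$. We write $\bm x\preceq_w\bm y$ if, for every $k$, the sum of the $k$ largest entries of $\bm x$ is at most that of $\bm y$. We write $\bm x\preceq^w\bm y$ if, for every $k$, the sum of the $k$ smallest entries of $\bm x$ is at least that of $\bm y$. Either relation, together with equal totals, is majorization $\bm x\preceq^m\bm y$. Finally, $X\st Y$ means $\mathbb P(X>x)\le\mathbb P(Y>x)$ for all $x$.

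\begin{definition}
A generator is a continuous $n$-monotone function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi(\infty)=0$; see \citet{MN}. Its pseudo-inverse $\psi(v)=\inf\{t:\phi(t)\le v\}$ is convex and strictly decreasing. For $\sigma\ge1$ put
\[
C_\phi(\bm v)=\phi\Big(\sum_i\psi(v_i)\Big),\qquad C_{\phi,\sigma}(\bm v)=\phi\big(\|\psi(\bm v)\|_\sigma\big).
\]
Thus $C_\phi=C_{\phi,1}$ is the Archimedean copula of $\phi$, and $C_{\phi,\sigma}$ is its outer power.
\end{definition}

A \emph{family} is a collection $\Fb(\cdot,\theta)$, $\theta>0$, of survival functions of nonnegative variables. Let $\ba,\bb\in(0,\infty)^n$ and $\bp,\bq\in(0,1]^n$. The shocked vectors $X^p=(X_iI_{p_i})_{i\le n}$ and $Y^q=(Y_iI_{q_i})_{i\le n}$ have marginal survival functions $p_i\Fb(x,\alpha_i)$ and $q_i\Fb(x,\beta_i)$ for $x\ge0$. Put $C_1=C_{\phi_1}$ and $C_2=C_{\phi_2}$. As in \citet{IG}, these are the copulas of $X^p$ and $Y^q$ for parallel systems, and their survival copulas for series systems. In the two cases we have, respectively,
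\begin{equation}\label{eq:model}
\mathbb P(X^p_{n:n}\le x)=C_1\big(1-\bp\Fb(x,\ba)\big),\qquad
\mathbb P(X^p_{1:n}>x)=C_1\big(\bp\Fb(x,\ba)\big),
\end{equation}
and likewise for $Y^q$ with $C_2,\bq,\bb$. We use this model except where independent shocks are explicitly assumed.

\begin{definition}
A generator has \emph{upper index} $\rho\in[1,\infty)$ if $\psi(1-\eps z)/\psi(1-\eps)\to z^\rho$ as $\eps\downarrow0$, for all $z>0$. It has \emph{lower index} $\kappa\in[0,\infty)$ if $\psi(0)=\infty$ and $\psi(\eps z)/\psi(\eps)\to z^{-\kappa}$ for all $z>0$.
\end{definition}

The upper tail dependence coefficient is then $2-2^{1/\rho}$. The upper index equals $1$ whenever $\phi'(0+)$ is finite, as it is for the independence, Clayton, Frank, Ali--Mikhail--Haq and Gumbel--Barnett copulas. The Gumbel and Joe copulas with parameter $\gamma$ have upper index $\gamma$. The Clayton copula with parameter $\gamma>0$ has lower index $\gamma$.

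\begin{definition}
For $\bm a,\bm b\in(0,\infty)^n$ and $\sigma\ge1$, we write $(\bm b,\bb)\tl_\sigma(\bm a,\ba)$ if
\begin{equation}\label{eq:order}
\Big(\sum_{j=1}^n\big[b_j(\alpha_k-\beta_j)_+\big]^\sigma\Big)^{1/\sigma}\le\sum_{i=1}^na_i(\alpha_k-\alpha_i)_+,\qquad k=1,\ldots,n.
\end{equation}
\end{definition}

This relation becomes weaker as $\sigma$ grows. The first three lemmas below are known.

\begin{lemma}[{\citealp[Section 4.B and Theorem 5.A.2]{MOA}}]\label{lem:moa}
If $\bm x\preceq_w\bm y$, then $\sum G(x_i)\le\sum G(y_i)$ for increasing convex $G$. For nonnegative vectors, this inequality for all $G=(\cdot-z)_+$, $z>0$, implies $\bm x\preceq_w\bm y$. If $\bm x\preceq^w\bm y$, then $h(\bm x)\preceq_wh(\bm y)$ for decreasing convex $h$, and $h(\bm x)\preceq^wh(\bm y)$ for increasing concave $h$.
\end{lemma}

\begin{lemma}[{cf.\ \citealp[Lemma A.1]{LF}}]\label{lem:super}
If $H(t)=\psi_2(\phi_1(t^{1/\sigma}))$ is super-additive, then $C_{\phi_1,\sigma}\le C_2$. In particular, $C_1\le C_2$ if $\psi_2\circ\phi_1$ is super-additive.
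\end{lemma}
\begin{proof}
For $\bm v\in(0,1]^n$ we have $\sum\psi_2(v_i)=\sum H(\psi_1(v_i)^\sigma)\le\psi_2(C_{\phi_1,\sigma}(\bm v))$, and we apply $\phi_2$. If some $v_i=0$, both copulas vanish.
\end{proof}

\begin{lemma}[see \citealp{CS}]\label{lem:tail}
Let $\eps\downarrow0$. If $\phi$ has upper index $\rho$, then $\eps^{-1}[1-C_\phi(1-\eps\bm z)]\to\|\bm z\|_\rho$ for $\bm z\in[0,\infty)^n$. If $\phi$ has lower index $\kappa>0$, then $\eps^{-1}C_\phi(\eps\bm z)\to(\sum z_i^{-\kappa})^{-1/\kappa}$ for $\bm z\in(0,\infty)^n$.
\end{lemma}
\begin{proof}
For $r>0$, the ratio $\sum\psi(1-\eps z_i)/\psi(1-\eps r)$ tends to $(\|\bm z\|_\rho/r)^\rho$. Hence, for small $\eps$, the quantity $1-C_\phi(1-\eps\bm z)$ is at most $\eps r$ if $r>\|\bm z\|_\rho$, and at least $\eps r$ if $r<\|\bm z\|_\rho$. The second limit follows in the same way from $\sum\psi(\eps z_i)/\psi(\eps r)\to r^\kappa\sum z_i^{-\kappa}$.
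\end{proof}

The next two lemmas take the place of the usual Schur-convexity argument.

\begin{lemma}\label{lem:test}
$(a)$ If $\sum b_j\le\sum a_i$ and $(\bm b,\bb)\tl_\sigma(\bm a,\ba)$, then $\|\bm bU(\bb)\|_\sigma\le\sum a_iU(\alpha_i)$ for every decreasing convex $U:(0,\infty)\to[0,\infty)$.

$(b)$ For $\ba,\bb\in\Ip$, the relation $(\bm a,\bb)\tl_1(\bm a,\ba)$ holds if and only if $\sum_{i\le k}a_i\alpha_i\le\sum_{i\le k}a_i\beta_i$ for all $k$.
\end{lemma}
\begin{proof}
(a) Inequality \eqref{eq:order} at the smallest $\alpha_k$ shows that every $\beta_j$ lies in $[\min\ba,\infty)$. On this interval let $V$ interpolate $U$ linearly at the points $\alpha_i$, and let $V$ be constant beyond $\max\ba$. Then $V\ge U$, and $V(\theta)=c_0+\sum_kc_k(\alpha_k-\theta)_+$ with nonnegative coefficients. Minkowski's inequality, \eqref{eq:order} and $\|\bm b\|_\sigma\le\sum a_i$ give
\[
\|\bm bU(\bb)\|_\sigma\le c_0\|\bm b\|_\sigma+\sum_kc_k\|\bm b(\alpha_k-\bb)_+\|_\sigma\le\sum_ia_iV(\alpha_i)=\sum_ia_iU(\alpha_i).
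\]

(b) From \eqref{eq:order} we get $\sum_{i\le k}a_i(\alpha_k-\beta_i)\le\sum_{i\le k}a_i(\alpha_k-\alpha_i)$, which is the partial sum inequality. Conversely, if exactly $m$ of the $\beta_j$ are smaller than $c$, then
\[
\sum_ja_j(c-\beta_j)_+=\sum_{j\le m}a_j(c-\beta_j)\le\sum_{j\le m}a_j(c-\alpha_j)\le\sum_ja_j(c-\alpha_j)_+.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
Let $\ba\in\Ip$, $\bm a\in\Dp$, $\bm b\preceq_w\bm a$ and $(\bm b,\bb)\tl_\sigma(\bm a,\ba)$. Let $U\ge0$ be decreasing and convex, and put $\bm s=\bm aU(\ba)$ and $\bm t=\bm bU(\bb)$. Then $\max\bm t\le\max\bm s$. Moreover, if all $s_i,t_j$ lie in an interval $[z_0,z_1]\subset[0,\infty)$ on which $G$ is increasing and convex with $G(z_0)=0$, then
\[
\|G(\bm t)\|_\sigma\le\sum_iG(s_i).
\]
\end{lemma}
\begin{proof}
We first prove that, for every $z\ge0$,
\begin{equation}\label{eq:hinge}
N:=\|(\bm t-z)_+\|_\sigma\le\sum_i(s_i-z)_+.
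\end{equation}
We may assume $N>0$. Put $w_j=((t_j-z)/N)^{\sigma-1}$ if $t_j>z$, and $w_j=0$ otherwise. Then $0\le w_j\le1$ and $N=\sum w_j(t_j-z)$. By H\"older's inequality, $\sum w_jy_j\le\|\bm y\|_\sigma$ for every $\bm y$.

Let $m=\sum w_j$ and $k=\lceil m\rceil$. Define $e_i=1$ for $i<k$, $e_k=m-k+1$, and $e_i=0$ for $i>k$, so that $\sum e_i=m$. If $b_{[1]}\ge\cdots\ge b_{[n]}$ are the ordered entries of $\bm b$, then
\[
\sum_jw_jb_j\le\sum_ie_ib_{[i]}\le\sum_ie_ia_i,
\]
where the last step uses $\bm b\preceq_w\bm a$. Put $y=U(\alpha_k)$, and apply Lemma \ref{lem:test}(a) to the decreasing convex function $(U-y)_+$. This gives
\begin{align*}
\sum_jw_jt_j&\le y\sum_jw_jb_j+\big\|\bm b\,(U(\bb)-y)_+\big\|_\sigma\\
&\le y\sum_ie_ia_i+\sum_{i<k}a_i\big(U(\alpha_i)-y\big)=\sum_ie_is_i.
\end{align*}
Subtracting $mz$, we get $N\le\sum e_i(s_i-z)\le\sum(s_i-z)_+$, which is \eqref{eq:hinge}.

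The choice $z=\max\bm s$ gives $\max\bm t\le\max\bm s$. At the finitely many points $z_0,s_i,t_j$, the function $G$ agrees with its linear interpolant, which is a nonnegative combination of functions $(\cdot-z)_+$ with $z\ge z_0$. The last assertion now follows from \eqref{eq:hinge} and Minkowski's inequality.
\end{proof}

\section{Main results for the parallel case}
For $\rho\ge1$, let $\cF_\rho$ be the class of families for which $\Fb(x,\theta)^\rho$ is decreasing and convex in $\theta$ for each $x\ge0$. Let $\cF_{\log}$ be the class of decreasing log-convex families, which is the one used by \citet{IG}. Then $\cF_{\log}\subset\cF_1\subseteq\cF_\rho$. For instance, the uniform family $\Fb(x,\theta)=(1-\theta x)_+$ belongs to $\cF_1$ but not to $\cF_{\log}$. We begin with the sufficient condition.

\begin{theorem}\label{thm:par}
Let $X^p$ and $Y^q$ have Archimedean copulas $C_1$ and $C_2$, and let $\rho,\sigma\ge1$. Suppose that $\ba\in\Ip$, $\bp\in\Dp$ and $\bq^\rho\preceq_w\bp^\rho$. Then $Y^q_{n:n}\st X^p_{n:n}$ if

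$(i)$ $(\bq^\rho,\bb)\tl_\sigma(\bp^\rho,\ba)$;

$(ii)$ $C_1\le C_\phi$ and $C_{\phi,\sigma}\le C_2$ for some generator $\phi$ such that $\psi(1-t^{1/\rho})$ is convex on $[0,1)$;

$(iii)$ the family belongs to $\cF_\rho$.
\end{theorem}
\begin{proof}
Fix $x\ge0$ and put $U=\Fb(x,\cdot)^\rho$, $\bm s=\bp^\rho U(\ba)$ and $\bm t=\bq^\rho U(\bb)$. If some $s_i=1$, then $\mathbb P(X^p_{n:n}\le x)=0$ and there is nothing to prove. Otherwise all $s_i,t_j$ lie in $[0,1)$ by Lemma \ref{lem:key}, and that lemma applies to $G(t)=\psi(1-t^{1/\rho})$. By \eqref{eq:model} and (ii),
\[
\mathbb P(X^p_{n:n}\le x)\le\phi\Big(\sum_iG(s_i)\Big)\le\phi\big(\|G(\bm t)\|_\sigma\big)
=C_{\phi,\sigma}\big(1-\bq\Fb(x,\bb)\big)\le\mathbb P(Y^q_{n:n}\le x).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:scope}
(i) For $\rho=\sigma=1$, condition (ii) says only that $C_1\le C_2$, because $\psi$ is always convex. If $\bq=\bp\in\Dp$, $\ba,\bb\in\Ip$ and $\bb\preceq^w\ba$, then summation by parts gives \eqref{eq:intro}, which is condition (i) by Lemma \ref{lem:test}(b). Thus Theorem \ref{thm:par} contains Theorem 3.2 of \citet{IG}. Their Theorem 4.2, on the sub-additive case, follows by exchanging the two systems.

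(ii) If $\psi=\psi_0^\rho$ for a pseudo-inverse $\psi_0$, then $\psi(1-t^{1/\rho})$ is convex. Indeed, with $g(v)=\psi_0(1-v)$ and $v=t^{1/\rho}$, its right derivative is $(g(v)/v)^{\rho-1}g'(v)$, which is increasing. This covers the Gumbel copula with parameter $\rho$. For the Joe copula with parameter $\rho$, the function is $-\log(1-t)$, which is also convex.

(iii) Two Gumbel copulas with parameters $\gamma_1\le\gamma_2$ satisfy condition (ii) with $\phi=\phi_1$, $\rho=\gamma_1$ and $\sigma=\gamma_2/\gamma_1$. For other pairs, the inequality $C_{\phi_1,\sigma}\le C_2$ can be checked by Lemma \ref{lem:super}.
\end{remark}

One may ask whether conditions (i) and (iii) can be weakened further. The next theorem gives converses when the exponents match the tail indices. The two copulas are held fixed in it.

\begin{theorem}\label{thm:conv}
Let $\phi_1$ and $\phi_2$ have upper indices $\rho$ and $\rho\sigma$, where $\rho,\sigma\ge1$.

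$(a)$ If $Y^q_{n:n}\st X^p_{n:n}$ for every family in $\cF_\rho$, then $(\bq^\rho,\bb)\tl_\sigma(\bp^\rho,\ba)$.

$(b)$ If $\sigma=1$ and $\sum q_i^\rho=\sum p_i^\rho$, the same conclusion follows from the order for every family in $\cF_{\log}$.

$(c)$ Let $\sigma=1$ and fix any family. If $Y^q_{n:n}\st X^p_{n:n}$ whenever $\bq=\bp\in\Dp$, $\ba,\bb\in\Ip$ and $\bb\preceq^m\ba$, then the family belongs to $\cF_\rho$.
\end{theorem}
\begin{proof}
A function $u:(0,\infty)\to[0,1)$ can be realized as $\Fb(1,\cdot)$ in the following two ways:
\begin{equation}\label{eq:fam}
\Fb(x,\theta)=u(\theta)^x,\qquad\text{or}\qquad
\Fb(x,\theta)^\rho=\begin{cases}1-x+xu(\theta)^\rho,&0\le x\le1,\\ u(\theta)^{\rho x},&x>1.\end{cases}
\end{equation}
The first is a family when $u>0$, and it lies in $\cF_{\log}$ if $u$ is also decreasing and log-convex. The second lies in $\cF_\rho$ if $u^\rho$ is decreasing and convex.

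Let $U\ge0$ be bounded, and suppose that the order holds for a family with $\Fb(1,\cdot)=\eps U^{1/\rho}$, for all small $\eps$. At $x=1$ this says that
\[
1-C_2\big(1-\eps\bq U(\bb)^{1/\rho}\big)\le1-C_1\big(1-\eps\bp U(\ba)^{1/\rho}\big).
\]
Divide by $\eps$, apply Lemma \ref{lem:tail}, and raise both limits to the power $\rho$. We obtain
\begin{equation}\label{eq:lim}
\|\bq^\rho U(\bb)\|_\sigma\le\sum_ip_i^\rho U(\alpha_i).
\end{equation}

For (a), use the second family in \eqref{eq:fam} with $U(\theta)=(\alpha_k-\theta)_+$. For (b), use the first with $U(\theta)=\exp\{t(\alpha_k-\theta)_+\}$, $t>0$. The two sides of \eqref{eq:lim} agree at $t=0$, and comparing their derivatives there gives \eqref{eq:order}.

For (c), fix $x\ge0$ and $\theta_1<\theta_2$, and let $m=(\theta_1+\theta_2)/2$. Take $\bp=\bq=(\eps,\ldots,\eps)$, $\ba=(\theta_1,m,\ldots,m,\theta_2)$ and $\bb=(m,\ldots,m)$. As $\eps\downarrow0$, Lemma \ref{lem:tail} gives $2U(m)\le U(\theta_1)+U(\theta_2)$ for $U=\Fb(x,\cdot)^\rho$. A bounded midpoint convex function is convex, and a bounded convex function on $(0,\infty)$ is decreasing.
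\end{proof}

In the setting of \citet{IG}, the two theorems combine as follows.

\begin{corollary}\label{cor:exact}
Let $\bq=\bp\in\Dp$, $\ba,\bb\in\Ip$ and $C_1\le C_2$. Suppose that both generators have upper index $\rho$, and that $\psi_1(1-t^{1/\rho})$ or $\psi_2(1-t^{1/\rho})$ is convex, which is automatic for $\rho=1$. Then the following are equivalent:

$(i)$ $Y^p_{n:n}\st X^p_{n:n}$ for every family in $\cF_{\log}$;

$(ii)$ $Y^p_{n:n}\st X^p_{n:n}$ for every family in $\cF_\rho$;

$(iii)$ $\sum_{i\le k}p_i^\rho\alpha_i\le\sum_{i\le k}p_i^\rho\beta_i$ for $k=1,\ldots,n$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:test}(b), statement (iii) means that $(\bp^\rho,\bb)\tl_1(\bp^\rho,\ba)$. Theorem \ref{thm:par} shows that (iii) implies (ii), and (ii) clearly implies (i). Theorem \ref{thm:conv}(b) shows that (i) implies (iii).
\end{proof}

\begin{example}
Take $\ba=(1,5,8)$ and $\bp=\bq=(0.9,0.4,0.1)$, which are the values in Example 3.2 of \citet{IG} after renumbering. Let $\bb=(\lambda,\lambda,\lambda)$. Majorization, or weak supermajorization, gives the order only for $\lambda\ge14/3\approx4.67$. The exact ranges are as follows.
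\begin{center}
\begin{tabular}{lll}
\hline
Copulas $C_1\le C_2$ & Class & The order holds on the class iff\\
\hline
both of upper index $1$ & $\cF_{\log}$ or $\cF_1$ & $\lambda\ge37/14\approx2.64$\\
both Gumbel$(2)$ & $\cF_{\log}$ or $\cF_2$ & $\lambda\ge169/98\approx1.72$\\
independence and Gumbel$(2)$ & $\cF_1$ & $\lambda\ge5-18\sqrt2/7\approx1.36$\\
\hline
\end{tabular}
\end{center}
The first two rows come from Corollary \ref{cor:exact}. In the third, $\rho=1$ and $\sigma=2$, and the binding inequality in \eqref{eq:order} is $\sqrt{0.98}\,(5-\lambda)_+\le3.6$.
\end{example}

So far, the stronger components of $X^p$ were also the more likely to survive the shock. We now remove this assumption, together with every other relation among the four vectors, and ask when the order holds for all ordered pairs of Archimedean copulas. We use the following sets of test functions of $\theta$:
\[
\mathcal T_{\log}=\{e^{-t\theta}:t\ge0\},\qquad\mathcal T_1=\{1\}\cup\{(c-\theta)_+:c>0\}.
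\]
For a nonempty set $S\subseteq\{1,\ldots,n\}$, let $\mathcal D_S$ consist of the nonnegative matrices $(d_{ji})_{j\in S,\,i\le n}$ such that $\sum_{j\in S}d_{ji}\le1$ for each $i$ and $\sum_{j,i}d_{ji}\le|S|$.

\begin{theorem}\label{thm:all}
Let $\ba,\bb\in(0,\infty)^n$ and $\bp,\bq\in(0,1]^n$ be arbitrary, and let $(\cF,\mathcal T)$ be either $(\cF_{\log},\mathcal T_{\log})$ or $(\cF_1,\mathcal T_1)$. Then the following are equivalent:

$(i)$ $Y^q_{n:n}\st X^p_{n:n}$ for every family in $\cF$ and all Archimedean copulas $C_1\le C_2$;

$(ii)$ for every nonempty $S$ there is a matrix in $\mathcal D_S$ such that
\begin{equation}\label{eq:matrix}
q_jf(\beta_j)\le\sum_id_{ji}\,p_if(\alpha_i)\qquad\text{for all }j\in S\text{ and }f\in\mathcal T.
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal U$ be the set of bounded decreasing functions on $(0,\infty)$ that are positive and log-convex in the first case, or nonnegative and convex in the second. We show that both statements are equivalent to
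\begin{equation}\label{eq:wm}
\bq U(\bb)\preceq_w\bp U(\ba)\qquad\text{for all }U\in\mathcal U.
\end{equation}

If \eqref{eq:wm} holds, then (i) follows as in the proof of Theorem \ref{thm:par}, with Lemma \ref{lem:moa} applied to $G(t)=\psi_1(1-t)$. Conversely, assume (i). Fix $U\in\mathcal U$ and $z>0$, put $\bm s=\bp U(\ba)$ and $\bm t=\bq U(\bb)$, and use \eqref{eq:fam} with $\rho=1$ and $u=\eps U$. Give both systems the completely monotone generator
\[
\phi_M(t)=e^{-\eps z}e^{-t}+(1-e^{-\eps z})e^{-Mt}.
\]
As $M\to\infty$, we have $\phi_M(t)\downarrow e^{-\eps z-t}$ for $t>0$, and so $\psi_M(v)\to(-\log v-\eps z)_+$ for $v\in(0,1]$. The order at $x=1$ therefore gives
\[
\sum_j\big(-\log(1-\eps t_j)-\eps z\big)_+\le\sum_i\big(-\log(1-\eps s_i)-\eps z\big)_+.
\]
Dividing by $\eps$ and letting $\eps\downarrow0$, we get $\sum(t_j-z)_+\le\sum(s_i-z)_+$. Lemma \ref{lem:moa} yields \eqref{eq:wm}.

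Next assume (ii), and fix $U\in\mathcal U$ and $S$. For each $j$ there is a nonnegative multiple $f_j$ of a member of $\mathcal T$ with $f_j\le U$ and $f_j(\beta_j)=U(\beta_j)$. It is the exponential of a supporting line of $\log U$ in the first case, and the positive part of a supporting line of $U$ in the second. Applying \eqref{eq:matrix} to $f_j$ and summing, we get
\[
\sum_{j\in S}q_jU(\beta_j)\le\sum_i\Big(\sum_{j\in S}d_{ji}\Big)p_iU(\alpha_i).
\]
The right side is at most the sum of the $|S|$ largest entries of $\bp U(\ba)$. This proves \eqref{eq:wm}.

Finally, suppose that (ii) fails for some $S$. As $\mathcal D_S$ is compact, finitely many of the constraints \eqref{eq:matrix} already have no common solution in it. As $\mathcal D_S$ is also convex, the separation theorem gives a nonnegative combination of these constraints that fails everywhere on $\mathcal D_S$. Hence there are nonnegative combinations $U_j$ of members of $\mathcal T$, not all zero, such that
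\begin{equation}\label{eq:sep}
\sum_{j\in S}\sum_id_{ji}\,p_iU_j(\alpha_i)<\sum_{j\in S}q_jU_j(\beta_j)\qquad\text{for all }(d_{ji})\in\mathcal D_S.
\end{equation}
Sums and maxima preserve both convexity and log-convexity, so $U=\max_jU_j$ lies in $\mathcal U$. Let $T$ be any set of $|S|$ indices. For each $i\in T$, put $d_{ji}=1$ for one $j$ with $U_j(\alpha_i)=U(\alpha_i)$, and let all other entries be zero. Then \eqref{eq:sep} gives $\sum_{i\in T}p_iU(\alpha_i)<\sum_{j\in S}q_jU(\beta_j)$. Since $T$ is arbitrary, \eqref{eq:wm} fails.
\end{proof}

\begin{remark}
The separation step follows the classical argument for the comparison of experiments \citep{Bl}. For $\mathcal T_{\log}$, each row of \eqref{eq:matrix} is an exponential inequality with a single negative term, of the type studied by \citet{ChS}.
\end{remark}

\begin{example}
Let $\ba=(1,3)$, $\bp=(\frac14,1)$, $\bb=(2,2)$ and $\bq=(\frac12,\frac12)$, so that the stronger component of $X^p$ is the less likely to survive the shock. Taking all $d_{ji}=\frac12$ turns \eqref{eq:matrix} into $\frac12e^{-2t}\le\frac18e^{-t}+\frac12e^{-3t}$, which is the arithmetic--geometric mean inequality. So statement (i) holds for $\cF_{\log}$. It fails for $\cF_1$, because $U(\theta)=(3-\theta)_+$ violates \eqref{eq:wm}.
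\end{example}

In \eqref{eq:model} the copula is attached to the shocked lifetimes. One may instead attach it to the lifetimes before the shock, and take the indicators to be mutually independent and independent of the lifetime vector. We call this the model with \emph{independent shocks}. In it,
\begin{equation}\label{eq:ind}
\mathbb P(X^p_{n:n}\le x)=\mathbb E\,C_1\big(1-I_{p_1}\Fb(x,\alpha_1),\ldots,1-I_{p_n}\Fb(x,\alpha_n)\big).
\end{equation}
\citet[Theorem 3.3]{NTD} prove an unweighted comparison in this model for $n=2$, under positively quadrant dependent Schur-concave copulas. Under a stronger dependence assumption, we obtain the weighted comparison for every $n$. The copulas need not be Archimedean.

\begin{theorem}\label{thm:ind}
Assume independent shocks, and let the unshocked vectors have copulas $C_1$ and $C_2$. Suppose that $\ba,\bb\in\Ip$, $\bp,\bq\in\Dp$ and $\bq\preceq_w\bp$. Then $Y^q_{n:n}\st X^p_{n:n}$ if

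$(i)$ $(\bq,\bb)\tl_1(\bp,\ba)$;

$(ii)$ $C_1\le C\le C_2$ for some symmetric copula $C$ that is concave in each argument;

$(iii)$ the family belongs to $\cF_1$.

\noindent Conversely, let $C_1,C_2$ be Archimedean with upper index $1$. Then $(i)$ is necessary for the order to hold on all of $\cF_1$. If $\sum q_i=\sum p_i$, it is also necessary for the order to hold on all of $\cF_{\log}$.
\end{theorem}
\begin{proof}
Fix $x\ge0$, and put $u_i=\Fb(x,\alpha_i)$, $v_i=\Fb(x,\beta_i)$ and $K(\bm z)=1-C(1-\bm z)$. The function $K$ is symmetric and Lipschitz, and it is increasing and convex in each argument. Since $C$ is a distribution function, the increments of $K$ in one argument are decreasing in each other argument.

Let $\mu_i$ and $\nu_i$ be the laws of $I_{p_i}u_i$ and $I_{q_i}v_i$. For $\lambda\in[0,1]$, let $Z_i$ be independent with laws $\lambda\mu_i+(1-\lambda)\nu_i$, and put $L(\lambda)=\mathbb EK(\bm Z)$. By \eqref{eq:ind} and (ii), it suffices to prove $L(1)\ge L(0)$. The function $L$ is a polynomial, and
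\[
L'(\lambda)=\sum_i\big[p_iJ_i(u_i)-q_iJ_i(v_i)\big],\qquad
J_i(z)=\mathbb E\big[K(z,\bm Z_{-i})-K(0,\bm Z_{-i})\big],
\]
where $\bm Z_{-i}$ omits the $i$th coordinate. Each $J_i$ is increasing and convex, with $J_i(0)=0$. The vectors $\bm u,\bm v,\bp,\bq$ are decreasing, so $Z_{i+1}\st Z_i$. Passing from $J_i$ to $J_{i+1}$ replaces the argument $Z_{i+1}$ by $Z_i$. Hence $J_i-J_{i+1}$ is increasing, and therefore nonnegative.

Let $P_k$ and $Q_k$ be the partial sums of $\bp$ and $\bq$. Put $i(t)=k$ on $(P_{k-1},P_k]$ and $j(t)=k$ on $(Q_{k-1},Q_k]$. Since $Q_k\le P_k$, we have $i(t)\le j(t)$ on $(0,Q_n]$. For $0<T\le Q_n$ and $y=u_{i(T)}$, Lemma \ref{lem:test}(a) gives
\begin{equation}\label{eq:int}
\int_0^Tv_{j(t)}\,dt\le Ty+\sum_jq_j(v_j-y)_+\le Ty+\sum_ip_i(u_i-y)_+=\int_0^Tu_{i(t)}\,dt.
\end{equation}
Let $d_k$ be the left derivative of $J_k$ at $v_k$, with $d_k=0$ if $v_k=0$. It is a subgradient of $J_k$ at $v_k$. Convexity of $J_k$, monotonicity of $J_k-J_{k+1}$ and $v_k\ge v_{k+1}$ show that $d_1\ge\cdots\ge d_n\ge d_{n+1}:=0$. Consequently,
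\begin{align*}
L'(\lambda)&\ge\int_0^{Q_n}\big[J_{j(t)}(u_{i(t)})-J_{j(t)}(v_{j(t)})\big]\,dt
\ge\int_0^{Q_n}d_{j(t)}\,(u_{i(t)}-v_{j(t)})\,dt\\
&=\sum_{k=1}^n(d_k-d_{k+1})\int_0^{Q_k}(u_{i(t)}-v_{j(t)})\,dt\ge0
\end{align*}
by \eqref{eq:int}. This last computation is a form of the inequality of \citet{FL}.

For the converse, Lemma \ref{lem:tail} gives $\eps^{-1}\mathbb E[1-C_1((1-\eps I_{p_i}z_i)_{i\le n})]\to\sum p_iz_i$, and likewise for $C_2$ and $\bq$. So \eqref{eq:lim} holds with $\rho=\sigma=1$, and the proof of Theorem \ref{thm:conv}(a) and (b) applies.
\end{proof}

\begin{remark}
The copula $C_\phi$ is concave in each argument if $-\phi'$ is positive and log-convex, because $\phi'(t+r)/\phi'(t)$ is then increasing in $t$. This includes every completely monotone generator.

The concavity assumption cannot simply be dropped. Take $n=3$ and $\phi_1(t)=\phi_2(t)=(1-t)_+^2$, so that both copulas equal $(\sum\sqrt{v_i}-2)_+^2$. Let $\bp=\bq=(1,\frac12,\frac12)$, $\ba=(1,1,3)$, $\bb=(1,2,2)$ and $\Fb(x,\theta)=e^{-\theta x}$, so that $\bb\preceq^m\ba$. At $e^{-x}=0.84$, the marginal distribution functions satisfy $\sqrt{F(x,1)}=0.4$ and $\sqrt{F(x,2)}<0.6<\sqrt{F(x,3)}$. Thus \eqref{eq:ind} gives $\mathbb P(Y^q_{3:3}\le x)=0.04<\mathbb P(X^p_{3:3}\le x)$, and the order fails.
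\end{remark}

We return to the model \eqref{eq:model} and consider increasing log-concave families. Propositions 3.1 and 4.1 of \citet{IG} treat them under the hypothesis that $t\psi'(1-t)$ is increasing. No generator satisfies this hypothesis, since $\psi'(1-t)$ is negative and decreasing in $t$. For copulas with a common upper index, the exact condition is the coordinatewise order.

\begin{proposition}
Let $C_1\le C_2$ have the same upper index $\rho$, let $\bq=\bp$, and let $\ba,\bb\in\Dp$. Then $Y^p_{n:n}\st X^p_{n:n}$ for every increasing log-concave family if and only if $\beta_k\le\alpha_k$ for all $k$.
\end{proposition}
\begin{proof}
Sufficiency follows from the monotonicity of copulas. For necessity, use the first family in \eqref{eq:fam} with $u=\eps U^{1/\rho}$ and $U(\theta)=\exp\{-N(\beta_k-\theta)_+\}$. This family is increasing and log-concave. Letting $N\to\infty$ in \eqref{eq:lim}, with $\sigma=1$, gives $\sum_{i\le k}p_i^\rho\le\sum_{i:\,\alpha_i\ge\beta_k}p_i^\rho$. This forces $\alpha_k\ge\beta_k$.
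\end{proof}

\section{Main results for the series case}
In this section $C_1$ and $C_2$ are survival copulas, and all survival functions are positive. For $\kappa>0$, let $\cG_\kappa$ be the class of families for which $\Fb(x,\theta)^{-\kappa}$ is decreasing and convex in $\theta$ for each $x\ge0$. It contains the class $\cG_{\log}$ of increasing log-concave families, which is the one in Theorem 3.3 of \citet{IG}. The weights are now determined by the lower index.

\begin{theorem}\label{thm:ser}
Let $\kappa>0$ and $\sigma\ge1$. Suppose that $\ba,\bp\in\Ip$ and $\bq^{-\kappa}\preceq_w\bp^{-\kappa}$. Then $X^p_{1:n}\st Y^q_{1:n}$ if

$(i)$ $(\bq^{-\kappa},\bb)\tl_\sigma(\bp^{-\kappa},\ba)$;

$(ii)$ $C_1\le C_\phi$ and $C_{\phi,\sigma}\le C_2$ for some generator $\phi$ such that $\psi(t^{-1/\kappa})$ is convex on $[1,\infty)$;

$(iii)$ the family belongs to $\cG_\kappa$.

\noindent Conversely, let $\phi_1,\phi_2$ have lower indices $\kappa$ and $\kappa\sigma$. Then $(i)$ is necessary for the order to hold on all of $\cG_\kappa$. If $\sigma=1$ and $\sum q_i^{-\kappa}=\sum p_i^{-\kappa}$, it is also necessary for the order to hold on all of $\cG_{\log}$.
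\end{theorem}
\begin{proof}
Fix $x\ge0$ and put $U=\Fb(x,\cdot)^{-\kappa}$, $\bm s=\bp^{-\kappa}U(\ba)$ and $\bm t=\bq^{-\kappa}U(\bb)$. All entries of $\bm s$ and $\bm t$ are at least $1$. Lemma \ref{lem:key}, with $z_0=1$ and $G(t)=\psi(t^{-1/\kappa})$, gives
\[
\mathbb P(X^p_{1:n}>x)\le\phi\Big(\sum_iG(s_i)\Big)\le\phi\big(\|G(\bm t)\|_\sigma\big)\le\mathbb P(Y^q_{1:n}>x).
\]

For the converse, let $U$ be decreasing, convex and bounded away from zero. For small $\eps$ we have $u=\eps U^{-1/\kappa}<1$. The family defined by $\Fb(x,\theta)^{-\kappa}=1+x(u(\theta)^{-\kappa}-1)$ lies in $\cG_\kappa$ and has $\Fb(1,\cdot)=u$. The order at $x=1$ and Lemma \ref{lem:tail} give
\begin{equation}\label{eq:lim2}
\|\bq^{-\kappa}U(\bb)\|_\sigma\le\sum_ip_i^{-\kappa}U(\alpha_i).
\end{equation}
Taking $U(\theta)=\delta+(\alpha_k-\theta)_+$ and letting $\delta\downarrow0$ yields (i).

For the last assertion take $U(\theta)=\exp\{t(\alpha_k-\theta)_+\}$ with $t>0$. The family $u(\theta)^x$ then lies in $\cG_{\log}$, so \eqref{eq:lim2} holds again. Its two sides agree at $t=0$, and comparing their derivatives there yields (i).
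\end{proof}

\begin{example}
For the Clayton copula with parameter $\kappa$, the function $\psi(t^{-1/\kappa})$ is linear. Suppose that both systems have this survival copula, that $\bq=\bp$, and that $\ba,\bb,\bp\in\Ip$. Then the order holds on all of $\cG_{\log}$ if and only if
\[
\sum_{i\le k}p_i^{-\kappa}\alpha_i\le\sum_{i\le k}p_i^{-\kappa}\beta_i,\qquad k=1,\ldots,n.
\]
For $\kappa=1$, $\ba=(1,4,7)$, $\bp=(0.1,0.4,0.6)$ and $\bb=(\lambda,\lambda,\lambda)$, the exact range is $\lambda\ge38/17\approx2.24$. Weak supermajorization gives only $\lambda\ge4$.
\end{example}

The last theorem shows that the weights disappear when the lower index is zero. The sufficient condition in part (b) is that of Theorem 3.4 of \citet{IG}. The one in part (a) is that of their Theorem 3.3, with majorization relaxed to its weak form. Our contribution here is the converse.

\begin{theorem}\label{thm:zero}
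Let $\bq=\bp$, $\ba,\bb\in\Ip$ and $C_1\le C_\phi\le C_2$, where $\psi(0)=\infty$.

$(a)$ Let $\phi$ be log-convex and $\bp\in\Ip$. If $\bb\preceq^w\ba$, then $X^p_{1:n}\st Y^p_{1:n}$ for every family in $\cG_{\log}$.

$(b)$ Let $\phi$ be log-concave and $\bp\in\Dp$. If $\ba\preceq^w\bb$, then $X^p_{1:n}\st Y^p_{1:n}$ for every family in $\cF_{\log}$.

\noindent If $\phi_1=\phi_2=\phi$ has lower index $0$, then both implications are equivalences.
\end{theorem}
\begin{proof}
It is enough to consider $C_1=C_2=C_\phi$. The function $G(s)=\psi(e^{-s})$ is the inverse of $-\log\phi$. It is strictly increasing, and it is convex in (a) and concave in (b). With $h=-\log\Fb(x,\cdot)$ and $\bm r=-\log\bp$, the order at $x$ reads
\begin{equation}\label{eq:G}
\sum_iG\big(r_i+h(\beta_i)\big)\le\sum_iG\big(r_i+h(\alpha_i)\big).
\end{equation}
In (a), Lemma \ref{lem:moa} gives $h(\bb)\preceq_wh(\ba)$. Adding $\bm r$ preserves this relation, because all three vectors are decreasing. In (b), it gives $h(\ba)\preceq^wh(\bb)$, and adding $\bm r$ preserves this because all three vectors are increasing. In both cases \eqref{eq:G} follows from a second use of Lemma \ref{lem:moa}.

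For the converse, fix $c>0$ and put $\ell=c+\max\bm r$. Let $G'$ be the right derivative of $G$, which is positive and monotone on $(0,\infty)$. We claim that $G'(s_m+\ell)/G'(s_m)\to1$ along some sequence $s_m>0$. If not, then in (a) this ratio is at least $1+\delta$ at every $s>0$, for some $\delta>0$, so $G$ grows exponentially. This contradicts $G(s+1)/G(s)\to1$, which holds because the lower index is $0$. In (b) the ratio would be at most $1-\delta$, so $G$ would be bounded, contradicting $\psi(0)=\infty$.

By the claim and the monotonicity of $G'$,
\[
\frac{G(s_m+z)-G(s_m)}{G'(s_m)}\longrightarrow z\qquad\text{for }0\le z\le\ell.
\]
Let $h_0(\theta)=(c-\theta)_+$ in (a), and $h_0(\theta)=c-(c-\theta)_+$ in (b). The family $\exp\{-x(s_m+h_0(\theta))\}$ belongs to the class in question. Applying \eqref{eq:G} at $x=1$ and passing to the limit gives $\sum h_0(\beta_i)\le\sum h_0(\alpha_i)$. Since $c$ is arbitrary, Lemma \ref{lem:test}(b) with unit weights gives $\bb\preceq^w\ba$ in (a) and $\ba\preceq^w\bb$ in (b).
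\end{proof}

\section{Some applications}
In reliability theory, a heterogeneous system is often bounded by one whose components share a parameter $\lambda$. Under the assumptions of Corollary \ref{cor:exact}, the homogeneous parallel system gives a lower bound for every family in $\cF_{\log}$ exactly when
\[
\lambda\ge\lambda_\rho:=\frac{\sum_ip_i^\rho\alpha_i}{\sum_ip_i^\rho}.
\]
Majorization gives the arithmetic mean of $\ba$ instead, and the ratio of the two values can be arbitrarily large. For $\ba=(1,N)$ and $\bp=(1,1/N)$, the arithmetic mean is $(N+1)/2$, whereas $\lambda_1<2$.

In actuarial science, $X^p_{n:n}$ is the largest claim in a portfolio. Suppose that claims occur as in the model with independent shocks, and that the severities have a completely monotone generator $\phi$ and marginals from a family in $\cF_1$. Let $\ba\in\Ip$ and $\bp\in\Dp$, and let $\bar p$ be the mean of $\bp$. Jensen's inequality verifies condition (i) of Theorem \ref{thm:ind} for $q_j=\bar p$ and $\beta_j=\lambda_1$. Hence, for $x\ge0$,
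\[
\mathbb P(X^p_{n:n}>x)\ge\sum_{k=1}^n\binom nk\bar p^{\,k}(1-\bar p)^{n-k}\Big[1-\phi\big(k\psi(1-\Fb(x,\lambda_1))\big)\Big].
\]
Integrating in $x$ gives lower bounds for the stop-loss premiums of the largest claim. If $\phi$ has upper index $1$, the displayed bound fails for some family in $\cF_{\log}$ as soon as $\lambda_1$ is replaced by a smaller positive number.

\section{Conclusion}
For arranged components, and under the stated conditions on the generators, the shocks enter the comparison through the weights $p_i^\rho$ for parallel systems and $p_i^{-\kappa}$ for series systems, where $\rho$ and $\kappa$ are tail indices. The resulting inequalities are necessary and sufficient, and they strictly enlarge the ranges given by Theorems 3.2 and 3.3 of \citet{IG}.

Our converses on the parameters concern whole classes of marginal families, so a weaker condition may suffice for a single family. For pairs whose tail indices do not match the exponents allowed by condition (ii) of Theorem \ref{thm:par} or \ref{thm:ser}, we have not determined the exact range. That case, and the corresponding question for general $k$-out-of-$n$ systems, are left for future work.

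\end{document}
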